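# On the Independence Needed in Random Multidimensional Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multidimensional Assignment Problem (MAP) with $d\ge3$ dimensions, $n\ge2$ elements per dimension and independent uniform $[0,1]$ costs, the mean optimal cost tends to zero as $n$ or $d$ grows. We ask how far independence can be weakened. We prove that the conclusion holds for all 4-wise independent costs and fails for some 3-wise independent costs. The same is true in the exponential case. The rate of convergence needs more independence, and we bound it for uniform costs. For fixed $d$, the worst mean bottleneck value under 4-wise independence is $n^{-(d-1)/2+o(1)}$. As $k,d\to\infty$ with $k\le n$, the worst mean optimal cost under $k$-wise independence is $(nk)^{-(1/2+o(1))d}$. For fixed $n$ and $d\to\infty$, the rate $(n!)^{-d/n}$ of the independent case is guaranteed by $2n$-wise independence, but not by $(2n-1)$-wise independence.

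**Keywords:** Multidimensional Assignment, Limited Independence, Hypergraph Matchings, Asymptotic Results.

## 1 Introduction

An instance $I$ of the axial multidimensional assignment problem (MAP) consists of $d$ disjoint *classes* $V_1,\dots,V_d$, each with $n$ elements, and a cost $c_e$ for each *tuple* $e\in V_1\times\dots\times V_d$. The problem is

$$
\begin{aligned}
\min\quad&\sum_e c_ex_e\\
\text{s.t.}\quad&\sum_{e\ni v}x_e=1\qquad\text{for all } v\in V_1\cup\dots\cup V_d,\\
&x_e\in\{0,1\}\qquad\text{for all } e.
\end{aligned}
$$

A *matching* is a set of pairwise disjoint tuples, so a feasible solution is a matching of size $n$. We write $z(I)$ for the optimal cost and $\bar z^*$ for its mean. The *bottleneck value* $b(I)$ is the minimum, over feasible solutions, of the largest cost used. For nonnegative costs, $b(I)\le z(I)\le n\,b(I)$.

Random costs are *$k$-wise independent* if every $k$ of them are independent. Define

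$$W_k(n,d)=\sup E[z(I)],\qquad B_k(n,d)=\sup E[b(I)],$$

with the suprema taken over all $k$-wise independent arrays of uniform $[0,1]$ costs. Both quantities are nonincreasing in $k$. They are also nonincreasing in $d$, since one can restrict to tuples whose last two indices agree. Unless stated otherwise, $n\ge2$ and $d\ge3$.

### 1.1 Applications and Earlier Work

The MAP was introduced by Pierskalla [2] and is used in scheduling and data association. In practice the $n^d$ costs are often computed from far fewer measurements, and large test instances are generated from short seeds. Full independence is a strong assumption in both settings.

Grundel, Oliveira and Pardalos [1] considered independent uniform, exponential and normal costs. They concluded that, as $n\to\infty$ or $d\to\infty$, the mean $\bar z^*$ tends to $0$ in the first two cases and to $-\infty$ in the third. Their estimate for uniform costs is $n\,(n!)^{-(d-1)/n}$. Krokhmal, Grundel and Pardalos [3] found the limit for a broad class of distributions. For fixed $d$, Frieze and Sorkin [4] deduced from [5] that the optimum has order $n^{2-d}$ up to a logarithm. Frankston, Kahn, Narayanan and Park [6] removed the logarithm. All these results assume full independence.

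The closest work on limited independence is that of Alon and Nussboim [7], which concerns graphs. They constructed a pairwise independent graph of density $1/2$ in which parity rules out a perfect matching. They also proved that 4-wise independent graphs on $N$ vertices, $N$ even, have perfect matchings with high probability at density $N^{-1/2}\log^2N$. Perfect matchings in pseudorandom hypergraphs are studied in [8, 9]. We know of no earlier results on the MAP under $k$-wise independence.

### 1.2 Objectives

The estimate in [1] comes from an expected number of cheap feasible solutions. Each term of such a count involves only $n$ of the $n^d$ costs. This suggests asking how much independence the limits and the rates require. Our first theorem answers the question for the limits.

**Theorem 1.1** *For all $n\ge2$ and $d\ge3$, we have $W_3(n,d)\ge1/4$. There are absolute constants $C,\gamma>0$ such that*
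$$W_4(n,d)\le\min\{Cn^{-\gamma},\ 3n\,2^{-d/3}\}.$$
*In particular, $W_4(n,d)\to0$ as $n+d\to\infty$.*

The next three theorems concern the rates.

**Theorem 1.2** *Fix $d\ge3$ and put $\sigma=(d-1)/(2d-4)$. As $n\to\infty$,*
$$B_4(n,d)=n^{-(d-1)/2+o(1)},$$
$$n^{-(d-1)/2-o(1)}\le W_4(n,d)=O\big(n^{-(d-1)/2+\sigma}\ln n\big).$$

Thus, for every $d\ge4$, 4-wise independence does not give the rate $n^{2-d}$. For large $d$ it gives about half of the exponent.

**Theorem 1.3** *There is an absolute constant $C$ such that, for $d\ge3$ and $4\le k\le n$,*
$$\frac{k}{50}\,(nk)^{-d/2}\le W_k(n,d)\le n^4\left(\frac{Cn^{3/k}\ln n}{nk}\right)^{\lfloor d/2\rfloor}.$$
*Hence $W_k(n,d)=(nk)^{-(1/2+o(1))d}$ as $k,d\to\infty$, uniformly in $n\ge k$.*

For fixed $d\ge5$, the lower bound shows that the rate $O(n^{2-d})$ can be guaranteed only if $k=\Omega(n^{(d-4)/(d-2)})$.

**Theorem 1.4** *Fix $n\ge2$ and let $d\to\infty$. All $2n$-wise independent uniform $[0,1]$ costs satisfy $\bar z^*=\Theta((n!)^{-d/n})$. On the other hand, there is $\beta=\beta(n)>1$ such that $W_{2n-1}(n,d)=\Omega(\beta^d(n!)^{-d/n})$.*

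The first half of Theorem 1.4 is a routine second moment computation. The example in the second half has the same expected number of solutions below each cost as an independent instance. That expectation alone therefore cannot establish the rate. None of our proofs relies on [1].

Section 2 gives the constructions and proves Theorem 1.4. Sections 3 and 4 prove the upper bounds for $k=4$ and for general $k$. Section 5 treats exponential and normal costs, and Section 6 lists what remains open.

## 2 Mean Optimal Costs of Random MAPs with Parity Constraints

Each construction attaches dependent bits to a sparse set of tuples and uses them to decide which tuples are cheapest. Given random bits $\xi_e$, the *bias* of a nonempty set $A$ of tuples is $E[(-1)^{\sum_{e\in A}\xi_e}]$. By Fourier inversion, the bits are uniform and $k$-wise independent exactly when all sets with $1\le|A|\le k$ have bias zero.

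**Definition 2.1** *A set $S$ of tuples is $(k,\alpha)$-blockable if there are $k$-wise independent uniform bits $(\xi_e)_{e\in S}$ such that, with probability at least $\alpha$, the set $\{e\in S:\xi_e=0\}$ contains no feasible solution.*

**Proposition 2.2** *Let $0<p\le1/2$, and let $S$ contain each tuple independently with probability $2p$. Then*
$$W_k(n,d)\ge B_k(n,d)\ge\alpha p\,P(S\text{ is }(k,\alpha)\text{-blockable}).$$

**Proof:** Given $S$, draw the bits of Definition 2.1, or independent uniform bits if $S$ is not blockable. Given $S$ and the bits, draw the costs independently. Take $c_e$ uniform on $[0,p]$ if $\xi_e=0$, on $[p,2p]$ if $\xi_e=1$, and on $[2p,1]$ if $e\notin S$.

Any $k$ costs have the same joint law as they would with fully independent bits, so they are independent and uniform on $[0,1]$. Whenever the tuples with $\xi_e=0$ contain no feasible solution, $b(I)\ge p$. □

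The following bits extend the parity example of [7]. Give each element $v$ an independent uniform bit $a_v$, and define the *parity bits* by $\xi_e=\sum_{v\in e}a_v \bmod 2$. Their sum over any feasible solution is $\sum_va_v \bmod 2$. Hence, with probability at least $1/2$, every feasible solution contains a tuple with $\xi_e=1$.

Call a nonempty set of tuples *even* if it covers each element an even number of times. Under the parity bits, even sets have bias $1$ and all other sets have bias $0$. An even set has even size, and this size is at least $4$. Such sets also govern the refutation of random XOR formulas, where the density in the next proposition is familiar [10].

**Proposition 2.3** *We have $B_3(n,d)\ge1/4$, and $B_k(n,d)\ge\frac k{50}(nk)^{-d/2}$ for all $k\ge4$.*

**Proof:** A set with no even subset of size at most $k$ is $(k,1/2)$-blockable. For $k=3$ this applies to the set of all tuples, and we take $p=1/2$.

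For $k\ge4$, take $p=\frac k{20}(nk)^{-d/2}$. In an even set of size $j$, the entries in each class can be grouped into equal pairs. The number of such sets is therefore at most
$$\frac{\big((j-1)!!\,n^{j/2}\big)^d}{j!}\le(jn)^{jd/2}(3/j)^j.$$
For $j\le k$, the expected number contained in $S$ is at most $(6p\,j^{d/2-1}n^{d/2})^j\le0.3^j$. The sum over $j\ge4$ is less than $0.02$. Proposition 2.2 gives $B_k\ge0.49p$. □

For $k=4$ we can take $S$ denser, and cancel the biases of the even sets that appear.

**Proposition 2.4** *For fixed $d\ge3$ and $0<\varepsilon<1$, we have $B_4(n,d)=\Omega(n^{-(d-1)/2-\varepsilon})$.*

**Proof:** Take $2p=n^{-(d-1)/2-\varepsilon}$, and call an even set of size four a *quad*. A given tuple lies in at most $(3n)^d$ quads, and three given tuples lie in at most one. Two given tuples lie in at most $2n^{d-1}$ quads. Indeed, the two remaining entries can be chosen in $n$ ways in a class where the given tuples agree, and in two ways in a class where they differ.

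Put $T=\lceil d/\varepsilon\rceil$. Consider sequences $(e,Q_1,\dots,Q_T)$ in which each quad $Q_i$ meets, but is not contained in, $\{e\}\cup Q_1\cup\dots\cup Q_{i-1}$. Each quad adds three, two or one new tuples. The expected number of such sequences inside $S$ is therefore
$$O\big(n^d\,(n^dp^3+n^{d-1}p^2+p)^T\big)=O(n^{d-2\varepsilon T})=o(1).$$

Suppose that there are none, and regard the quads in $S$ as a hypergraph with vertex set $S$. Each connected component has at most $3T$ tuples, and so at most $L=(3T)^4$ quads. Color the quads with $L$ colors so that quads of the same color share no tuple.

Let $\nu_l$ be the law of independent uniform bits conditioned to have odd sum on every quad of color $l$. Under $\nu_l$ these quads have bias $-1$, and all other sets of size at most four have bias $0$. Now mix $\nu_1,\dots,\nu_L$ and the law of the parity bits with equal weights. All biases of sets of size at most four cancel. Thus $S$ is $(4,1/(2L+2))$-blockable with probability $1-o(1)$, and Proposition 2.2 applies. □

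From now on, a tuple is *$t$-cheap* if its cost is at most $t$, and a matching is $t$-cheap if all its tuples are. We write $(n)_j=n(n-1)\cdots(n-j+1)$.

**Proof of Theorem 1.4:** Put $t_*=(n!)^{-(d-1)/n}$ and $\tau=\min_{1\le j<n}(n)_j/(n!)^{j/n}$, so that $1<\tau\le n$.

Suppose that the costs are $2n$-wise independent. The expected number of $t$-cheap solutions is $\mu=(t/t_*)^n$. A fraction $(n)_j^{1-d}$ of all solutions contain $j$ given disjoint tuples. For $t_*\le t\le1$, the expected number of ordered pairs of distinct $t$-cheap solutions that share a tuple is therefore at most
$$\mu^2\sum_{j=1}^{n-1}\binom nj(n)_j^{1-d}\,t^{-j}\le\mu^2\,2^n\tau^{1-d}\,\frac{t_*}t.\tag{1}$$
Chebyshev's inequality gives $P(b(I)>t)\le(t_*/t)^n+2^n\tau^{1-d}t_*/t$. Integrating, we get $E[b(I)]\le(2+o(1))t_*$. Also $P(b(I)\le t)\le\mu$, which gives $E[b(I)]\ge t_*/2$. This proves the first assertion.

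For the second, fix $1<\beta<\tau^{1/(2n)}$ and take $2p=\beta^{d-1}t_*$, which is at most $1$. Apply (1) with $t=2p$. With probability at least $1-2^n(\beta^{2n}/\tau)^{d-1}=1-o(1)$, no two solutions contained in $S$ share a tuple.

In that case, draw a uniform bit $\omega$. Then draw independent uniform bits on $S$, conditioned to have sum $\omega$ modulo $2$ on every solution contained in $S$. A set has nonzero bias only if it is the union of a positive even number of these solutions, and then its size is at least $2n$. When $\omega=1$, every solution in $S$ contains a bit equal to $1$. Hence $S$ is $(2n-1,1/2)$-blockable, and $W_{2n-1}\ge(1/4-o(1))\beta^{d-1}t_*$. □

## 3 Mean Optimal Costs of Four-Wise Independent Random MAPs

In this section the costs are uniform on $[0,1]$ and 4-wise independent. A *box* of *side* $m$ is a set $U$ having $m$ elements in each class. We write $U_i=U\cap V_i$ and regard a box as a smaller instance. The case of large $d$ is short.

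**Proposition 3.1** *For all $n\ge2$, we have $W_4(n,d)\le3n\,2^{-d/3}$.*

**Proof:** A box of side two has $2^{d-1}$ solutions, no two of which share a tuple. By Chebyshev's inequality, none is $t$-cheap with probability at most $2^{1-d}t^{-2}$.

In a box of side three, call a tuple *bad* if its complementary box has no $t$-cheap solution. By Markov's inequality, there are at least $3^dt/2$ bad tuples with probability at most $4/(2^dt^3)$. By Chebyshev's inequality, there are at most $3^dt/2$ cheap tuples with probability at most $4/(3^dt)$. If neither event occurs, the box has a $t$-cheap solution.

For both sides we obtain $P(b>t)\le8/(2^dt^3)$, and hence $E[b]\le3\cdot2^{-d/3}$. It remains to partition the instance into boxes of side two and three. □

For the rest of the section $d$ is fixed and all sides are large. Constants may depend on $d$, but not on the law of the costs or on the parameter $\lambda\ge1$.

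The main observation is that two cheap tuples differing in one position allow one element to be exchanged for another. For two given elements of a class, the expected number of such $t$-cheap pairs is $n^{d-1}t^2$, and its variance involves only four costs at a time. We use these exchanges within the absorbing method [11]. The absorbers have the same shape as in [13], and the nested boxes come from iterative absorption [14]. We need two published results.

- **(MR)** (Molloy and Reed [15], as stated in [16, Theorem 2.1].) Fix $0<\epsilon<1$ and let $\Delta$ be large. Suppose that a $d$-uniform hypergraph has maximum degree at most $\Delta$, and that each pair of vertices lies in at most $\Delta^{1-\epsilon}$ edges. Then its edges can be partitioned into at most $\Delta+\Delta^{1-\epsilon/d}\log^5\Delta$ matchings.

- **(M)** (Montgomery [12]; see [13, Lemma 2.3].) For large $h$ there is a bipartite graph with parts $X\sqcup Y$ and $Z$, where $|X|=|Y|=2h$ and $|Z|=3h$, and with maximum degree at most $40$. It has a perfect matching between $X'\cup Y$ and $Z$ for every $X'\subset X$ of size $h$.

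Put $f_t(e)=\mathbf 1[c_e\le t]/\min(t,1)$. A polynomial of degree at most four in these variables has the same mean as under full independence. In particular, if $\bar g$ is the average of $f_t-1$ over $N$ distinct tuples and $\Lambda=tN$, then
$$E[\bar g^2]\le\Lambda^{-1},\qquad E[\bar g^4]\le3\Lambda^{-2}+\Lambda^{-3}.\tag2$$
We write $\|\cdot\|$ for the root mean square of a function on a finite set, and set $\eta=1/(4d)$.

**Proposition 3.2** *Let $f\ge0$ be a function on a product of at most $d$ finite sets. Let $f^{(j)}$ be its average over all coordinates but the $j$-th, and suppose that $\|f^{(j)}-1\|^2\le\eta$ for all $j$. If at most a fraction $\eta$ of each factor is deleted, then $f$ is positive at some remaining point.*

**Proof:** The mean of $f$ is at least $1-\sqrt\eta>1/2$. By the Cauchy–Schwarz inequality, the deletions in one factor remove at most $\eta+\sqrt\eta\sqrt\eta=2\eta$ from this mean. The total removed is at most $1/2$. □

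The next proposition gives almost complete matchings after any small box has been removed. Its error term is quadratic in the fraction removed, which allows it to be applied repeatedly.

**Proposition 3.3** *Let $U$ be a fixed box of side $m$, and put $q=\lambda m^{7/4-d}$ and $\kappa=1/(5d^2)$. With probability $1-O(1/\lambda)$, the following holds for all $\rho\in[0,1]$. Every sub-box of $U$ of side $(1-\rho)m$ has a $q$-cheap matching that covers all but $O((\rho^2+m^{-\kappa})m)$ of its elements.*

**Proof:** We may assume $\rho\le1/(2d)$, since otherwise the empty matching suffices. If $q>1$, replace it by $1$; the matrices $G$ below then vanish. Put $D=qm^{d-1}$, so that $m^{3/4}\le D\le m^{d-1}$.

Fix classes $i\ne j$. For $x\in U_i$ and $y\in U_j$, let $G(x,y)$ be the average of $f_q-1$ over the tuples of $U$ containing $x$ and $y$. The number of cheap tuples among them is $(D/m)(1+G(x,y))$. The singular values $s_l$ of $G/m$ satisfy
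$$\sum_ls_l^4=m^{-4}\sum_{x,x',y,y'}G(x,y)G(x,y')G(x',y)G(x',y').$$
Only terms with $x=x'$ or $y=y'$ have nonzero mean. By (2) with $\Lambda=\lambda m^{-1/4}$,
$$E\sum_ls_l^4\le2m^{-1}\Lambda^{-2}+m^{-2}(3\Lambda^{-2}+\Lambda^{-3})\le6\lambda^{-2}m^{-1/2}.$$
So, with probability $1-O(1/\lambda)$, we have $\sum s_l^4\le m^{-1/2}$ for every pair of classes. On this event,
$$\max_ls_l\le m^{-1/8},\qquad\|G\|^2=\sum_ls_l^2\le m^{1/4}.\tag3$$

For $A\subset U_j$, let $\deg(x,A)$ count the cheap tuples of $U$ that contain $x$ and meet $A$. The first bound in (3) gives
$$\sum_{x\in U_i}\big|\deg(x,A)-D|A|/m\big|\le Dm^{7/8}.\tag4$$

Let $F$ be the removed box, and let $H$ consist of the cheap tuples of $U\setminus F$. For $x\in U_i\setminus F$, the Bonferroni inequalities show that $\deg_H(x)$ differs from
$$\deg(x)-\sum_{j\ne i}\deg(x,F_j)$$
by at most the sum, over pairs $j<l$, of the number of cheap tuples through $x$ that meet both $F_j$ and $F_l$. By (4), at most $D\rho^2m+Dm^{7/8}$ cheap tuples meet both $F_j$ and $F_l$. Put
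$$\Delta=\lfloor D(1-(d-1)\rho)\rfloor\ge D/3,\qquad R=Dm(\rho^2+m^{-1/8}).$$
Using (4) again, we obtain $\sum_{x\in U\setminus F}|\deg_H(x)-\Delta|=O(R)$. Thus $H$ has $\Delta(1-\rho)m-O(R)$ tuples, and deleting $O(R)$ of them makes its maximum degree at most $\Delta$.

Next delete all tuples containing a pair with $1+G(x,y)>m^{1/2}$. By (3), for each pair of classes their number is at most
$$\sum_{x,y}(D/m)(1+G(x,y))^2m^{-1/2}=O(Dm^{3/4})=O(R).$$
Each pair of elements now lies in at most $Dm^{-1/2}\le\Delta^{1-1/(3d)}$ tuples. By (MR), the remaining tuples split into at most $\Delta(1+m^{-\kappa})$ matchings. The largest of these has the required size. □

**Proposition 3.4** *Let $U'\subset U$ be fixed boxes of sides $m'\le m$, and put $t=\lambda(m/m')^{1/2}(m')^{2-d}$. With probability $1-O(1/\lambda)$, the following holds for every $x\in U$ and every deletion of at most $\eta m'$ elements from each class of $U'$. Some $t$-cheap tuple consists of $x$ and $d-1$ undeleted elements of $U'$.*

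**Proof:** We may assume $\lambda\ge2/\eta$. Fix $x$, and let $f$ be the restriction of $f_t$ to the tuples through $x$ whose other elements lie in $U'$. Each $\|f^{(j)}-1\|^2$ is an average of $m'$ uncorrelated variables of the form $\bar g^2$, with $\Lambda=\lambda(m/m')^{1/2}$.

By (2), this average has mean at most $\eta/2$ and variance at most $4/(m'\Lambda^2)=4/(m\lambda^2)$. It therefore exceeds $\eta$ with probability $O(1/(m\lambda^2))$. Take a union bound over $x$ and $j$, and apply Proposition 3.2. □

Put $p=\lambda n^{-(d-1)/2}$. An *absorber* for a tuple $e$ is a box $A$ of side $d$, disjoint from $e$, such that both $A$ and $A\cup e$ have $p$-cheap solutions. The cost of $e$ itself is irrelevant.

**Proposition 3.5** *Let $U$ be a fixed box of side at most $n/2$. Its elements can be declared good or bad, depending on the costs, so that each is bad with probability $O(1/\lambda)$ and the following holds with probability $1-O(1/\lambda)$. For every set $F$ of at most $cn$ elements, every tuple of good elements has an absorber disjoint from $U\cup F$. Here $c=c(d)>0$.*

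**Proof:** Fix disjoint boxes $P^0,\dots,P^d$ outside $U$, each of side $m=\lfloor n/(2d+2)\rfloor$. For $x\in U_i$, $w\in P^0_i$ and $y\in\prod_{j\ne i}P^i_j$, put
$$\varphi_x(w,y)=f_p(x,y)\,f_p(w,y).$$
Call $y$ a *switch* for $(x,w)$ if $\varphi_x(w,y)>0$.

Let $a_x(w)$ be the average of $\varphi_x-1$ over $y$. Let $b_{x,j}(u)$ be its average over all $w$ and all $y$ with $y_j=u$. These averages vanish if $p\ge1$. In any case, terms with different $y$ are uncorrelated, so
$$E[a_x(w)^2]\le\frac1{p^2m^{d-1}},\qquad E[b_{x,j}(u)^2]\le\frac1{pm^{d-2}}\Big(1+\frac1{pm}\Big).$$
Both bounds are $O(1/\lambda)$, because $d-2\ge(d-1)/2$. Call $x$ good if $\|a_x\|^2\le\eta/8$ and $\|b_{x,j}\|\le1$ for all $j\ne i$. By Markov's inequality, $x$ is bad with probability $O(1/\lambda)$. By (2), with probability $1-O(1/\lambda)$ the function $f_p$ on $P^0$ satisfies the hypothesis of Proposition 3.2. Assume that it does.

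Let $x\in U_i$ be good and let $|F|\le\rho m$, where $\rho\le1$. By the Cauchy–Schwarz inequality, the $y$ that meet $F$ contribute at most $2d\sqrt\rho$ to the mean of $\varphi_x$. Call $w\in P^0_i$ *usable* if $w\notin F$ and $(x,w)$ has a switch avoiding $F$.

At most a fraction $\eta/2$ of the $w$ have $a_x(w)<-1/2$. For every other unusable $w\notin F$, the average of $\varphi_x(w,\cdot)$ is at least $1/2$ and comes entirely from $y$ that meet $F$. The unusable fraction is therefore at most $\rho+\eta/2+4d\sqrt\rho$. This is at most $\eta$ when $\rho$ is a small constant.

Now let $e=(x_1,\dots,x_d)$ consist of good elements. Proposition 3.2 gives a $p$-cheap tuple $w=(w_1,\dots,w_d)$ in $P^0$ with each $w_i$ usable for $x_i$. Choose a switch $y^i$ for $(x_i,w_i)$ that avoids $F$. The switches lie in different boxes, so $A=w\cup y^1\cup\dots\cup y^d$ is a box of side $d$. The tuples $(w_i,y^i)$ solve $A$. The tuples $(x_i,y^i)$ together with $w$ solve $A\cup e$. □

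We now assemble a feasible solution.

**Proposition 3.6** *Fix $0<\theta\le\kappa/2$ and an integer $J\ge1$, and put $M=\lfloor n^{(1-\theta)^J}\rfloor$. With constants depending on $d,\theta,J$,*
$$W_4(n,d)=O\big((M^{3-d-\theta/2}+Mn^{-(d-1)/2})\ln n\big),$$
$$B_4(n,d)=O\big((n^{\theta/2}M^{2-d}+n^{-(d-1)/2})\ln n\big).$$

**Proof:** Fix nested boxes $U^0\supset U^1\supset\dots\supset U^J$ of sides $m_j=\lfloor n^{(1-\theta)^j}\rfloor$, and a box $U^*$ of side $M$ disjoint from $U^1$. Put $h=\lceil(1-\eta/2)M/2\rceil$. With probability $1-O(1/\lambda)$, all of the following hold:

- the conclusion of Proposition 3.3 for each $U^j$ with $j<J$;
- the conclusion of Proposition 3.4 for each pair $U^{j+1}\subset U^j$;
- the conclusion of Proposition 3.5 for $U^1\cup U^*$;
- each class of $U^J$ and of $U^*$ has at least $2h$ good elements.

The last item follows from Markov's inequality. On this event we construct a solution in three stages.

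*Reserving absorbers.* Choose boxes $X\subset U^J$ and $Y\subset U^*$ of side $2h$ consisting of good elements. For each class $i$, place a copy of the graph (M) between $X_i\cup Y_i$ and a common index set $Z$.

Form a list of tuples as follows. For each $\zeta\in Z$, include all tuples $(x_1,\dots,x_d)$ in which every $x_i$ is adjacent to $\zeta$. Also include $2h$ *diagonal* tuples that partition $X$. The list has $O(M)=o(n)$ entries. By Proposition 3.5, we can choose absorbers for them one at a time, pairwise disjoint and outside $U^1\cup U^*$. Mark $Y$ and all the absorbers as used.

*Covering the elements outside $X$.* Put $T^j=U^j$ for $j<J$, $T^J=X$ and $T^{J+1}=\emptyset$. We proceed in rounds $j=0,\dots,J-1$. Before round $j$, all elements outside $U^j$ are used. The used elements of $U^j$ form a box of side $O(m_j^{1-\theta})$ that avoids $T^{j+1}$. Both statements hold for $j=0$.

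The unused part of $U^j\setminus T^{j+1}$ is a sub-box of $U^j$ with $\rho=O(m_j^{-\theta})$. Proposition 3.3 covers all of it except for $s=O(m_j^{1-2\theta})$ elements per class.

Cover these remaining elements one at a time by Proposition 3.4, using unused elements of $T^{j+1}\setminus T^{j+2}$. This is possible because at most a fraction $\eta/2+o(1)$ of each class of $U^{j+1}$ is ever unavailable. Exactly $(d-1)s=O(m_{j+1}^{1-\theta})$ elements are taken from each class of $T^{j+1}$, so the next round can start.

*Absorbing.* After the last round, the same number $r=o(h)$ of elements has been used in each class of $X$. At least $2h-dr\ge h$ diagonal tuples are untouched. Select $h-r$ of them, which leaves exactly $h$ elements in each class of $X$.

Apply (M) in each class. It partitions these elements, together with $Y$, into $3h$ tuples from the list, one for each $\zeta\in Z$. Select these too. For each selected entry $e$, with absorber $A$, use the solution of $A\cup e$. For every other entry use the solution of $A$. The result is a feasible solution of the whole instance.

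In round $j$, the matching from Proposition 3.3 costs at most $\lambda m_j^{3-d-1/4}$. The tuples from Proposition 3.4 cost
$$O\big(m_j^{1-2\theta}\cdot\lambda m_j^{\theta/2}m_{j+1}^{2-d}\big)=O\big(\lambda m_{j+1}^{3-d}m_j^{-\theta/2}\big).$$
Both amounts are $O(\lambda M^{3-d-\theta/2})$, and each single tuple in these rounds costs $O(\lambda n^{\theta/2}M^{2-d})$. The absorbers contribute $O(M)$ tuples, each of cost at most $\lambda n^{-(d-1)/2}$.

For every $\lambda\ge1$, these bounds fail with probability $O(1/\lambda)$. Since $b(I)\le z(I)\le n$ always, integrating the tails loses only a factor $O(\ln n)$. □

**Proof of Theorem 1.1:** The lower bound is in Proposition 2.3, and the bound $3n2^{-d/3}$ is Proposition 3.1. Proposition 3.6 with $d=3$ and $J=1$ gives
$$W_4(n,3)=O\big((n^{-\theta(1-\theta)/2}+n^{-\theta})\ln n\big)\le Cn^{-\gamma}.$$
Finally, $W_4(n,d)\le W_4(n,3)$. □

**Proof of Theorem 1.2:** The lower bounds follow from Proposition 2.4. Taking $J=1$ in Proposition 3.6 gives $B_4=O(n^{-(d-1)/2+d\theta}\ln n)$, and $\theta$ can be arbitrarily small.

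For $d=3$, the upper bound on $W_4$ follows from Theorem 1.1. For $d\ge4$ we have $\sigma<1$, so we can choose $J$ and $\theta\le\kappa/2$ with $(1-\theta)^J=\sigma$. Then $M^{2-d}=\Theta(n^{-(d-1)/2})$, and Proposition 3.6 gives the claim. □

## 4 Mean Optimal Costs of k-Wise Independent Random MAPs

Theorem 1.3 needs an argument that is uniform in $d$. For a real function $g$ on the tuples, define
$$\delta(g)=\max\Big|\,n^{-d}\sum_eg(e)\prod_{v\in e}u_v\Big|,$$
with the maximum taken over complex numbers $u_v$ of modulus one. We first show that a small value of $\delta(f-1)$ forces a feasible solution in the support of $f$. The proof uses a variant of the coefficient extraction behind Glynn's formula for the permanent [17].

**Proposition 4.1** *If $\delta(f-1)\le\delta_0:=6^{-d}/(2n)$, then $f$ is nonzero on all tuples of some feasible solution.*

**Proof:** Put $g=f-1$. Let $(e^1,\dots,e^n)$ be a uniformly random feasible solution, listed in random order. Then
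$$E\prod_{l=1}^nf(e^l)=1+\sum_{j=1}^n\binom njT_j,\qquad T_j=(n)_j^{-d}\sum g(e^1)\cdots g(e^j),$$
where the last sum is over sequences of $j$ disjoint tuples.

Let $w_v=2\exp(\mathrm i\phi_v)$, where the $\phi_v$ are independent with density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $E[w_v]=1$, and $E[w_v^l]=0$ for $l\ge2$. Expanding the power shows that
$$T_j=(n)_j^{-d}\,E\Big[\Big(\sum_eg(e)\prod_{v\in e}w_v\Big)^j\Big].$$
The inner sum has modulus at most $2^dn^d\delta_0$, and $(n)_j\ge(n!)^{j/n}\ge(n/3)^j$. Hence $|T_j|\le(2n)^{-j}$, and
$$E\prod_{l=1}^nf(e^l)\ge2-\Big(1+\frac1{2n}\Big)^n>0.\qquad\square$$

We bound $\delta$ using a partite form of the Kikuchi matrices of Wein, El Alaoui and Moore [18]. We also use the noncommutative Khintchine inequality [19]. It states that if $X=\sum_e\epsilon_eB_e$, with real matrices $B_e$ and independent uniform signs $\epsilon_e$, then for each integer $r\ge1$,
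$$E\operatorname{tr}(XX^T)^r\le(2r-1)!!\,\Big[\operatorname{tr}\Big(\sum_eB_eB_e^T\Big)^r+\operatorname{tr}\Big(\sum_eB_e^TB_e\Big)^r\Big].\tag5$$

**Proposition 4.2** *Let $d=2a\ge2$ and $1\le\ell\le n$, and put*
$$\Delta=\big(\ell(n-\ell+1)\big)^a,\qquad N=\Big(\binom n\ell\binom n{\ell-1}\Big)^a.$$
*If the costs are uniform on $[0,1]$ and $2r$-wise independent, and $r/\Delta\le t\le1$, then*
$$E\big[\delta(f_t-1)^{2r}\big]\le2N\Big(\frac{8r}{\Delta t}\Big)^r.$$

**Proof:** Index rows by sequences $S=(S_1,\dots,S_d)$ of sets $S_i\subset V_i$, with $|S_i|=\ell-1$ for $i\le a$ and $|S_i|=\ell$ for $i>a$. Index columns by sequences $S'$ with these sizes interchanged. There are $N$ of each.

Put $A_e(S,S')=1$ if $S'_i=S_i\cup\{e_i\}$ for all $i\le a$ and $S_i=S_i'\cup\{e_i\}$ for all $i>a$. Put $A_e(S,S')=0$ otherwise. Each $A_e$ has at most one nonzero entry in any row or column. Each row and each column is nonzero in exactly $\Delta$ of the matrices $A_e$. By symmetry, each $A_e$ has $N\Delta n^{-d}$ nonzero entries.

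Let $K=\sum_e(f_t(e)-1)A_e$. Given numbers $u_v$ of modulus one, define for every row or column index
$$\psi_S=\prod_{i\le a}\prod_{v\in S_i}\overline{u_v}\ \prod_{i>a}\prod_{v\in S_i}u_v.$$
If $A_e(S,S')=1$, then $\psi_S\overline{\psi_{S'}}=\prod_{v\in e}u_v$. Therefore
$$\sum_{S,S'}\psi_SK(S,S')\overline{\psi_{S'}}=N\Delta\,n^{-d}\sum_e(f_t(e)-1)\prod_{v\in e}u_v.$$
It follows that $\Delta\,\delta(f_t-1)\le\|K\|_{\rm op}$, and so $(\Delta\,\delta(f_t-1))^{2r}\le\operatorname{tr}(KK^T)^r$.

This trace is a polynomial of degree $2r$, so we may compute its mean under full independence. Symmetrization replaces $K$ by $\sum_e\epsilon_ef_t(e)A_e$ at the cost of a factor $4^r$. Apply (5) with $B_e=f_t(e)A_e$, conditionally on the costs.

Both matrices on the right of (5) are diagonal. Each diagonal entry is $t^{-2}$ times a $\mathrm{Bin}(\Delta,t)$ variable, and the $r$-th moment of that variable is at most $(\Delta t+r)^r\le(2\Delta t)^r$. Since $(2r-1)!!\le r^r$, we obtain $E\operatorname{tr}(KK^T)^r\le2N(8r\Delta/t)^r$. Dividing by $\Delta^{2r}$ completes the proof. □

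**Proof of Theorem 1.3:** The lower bound is Proposition 2.3. For the upper bound, monotonicity in $d$ lets us assume $d=2a$.

Take $r=\lfloor k/2\rfloor$ and $\ell=\lceil k/\ln n\rceil$. Since $4\le k\le n$, we have $r\ge\max(2,k/3)$ and $n-\ell+1\ge n/4$. Also $N\le n^{(2\ell-1)a}$ and $2\ell-1\le1+2k/\ln n$. Hence
$$\Delta\ge\Big(\frac{nk}{4\ln n}\Big)^a,\qquad N^{1/r}\le\big(3^6n^{3/k}\big)^a.$$

Put $t_0=16rN^{1/r}/(\Delta\delta_0^2)$, which exceeds $r/\Delta$. Propositions 4.1 and 4.2 and Markov's inequality give $P(b(I)>t)\le(t_0/t)^r$ for $t\ge t_0$. Thus $E[b(I)]\le2t_0$, and
$$W_k(n,d)\le2nt_0\le64\,n^4\,6^{4a}\,N^{1/r}/\Delta.$$
This is the stated bound. The asymptotic formula follows on taking logarithms, because $\ln(Cn^{3/k}\ln n)=o(\ln n)$ when $n\ge k\to\infty$. □

## 5 Mean Optimal Costs of Exponentially and Normally Distributed Random MAPs

We finish with the other two distributions considered in [1].

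**Theorem 5.1** *Let the costs be exponential with mean one. If they are 4-wise independent, then $\bar z^*\to0$ as $n+d\to\infty$. For all $n$ and $d$, some 3-wise independent array has $\bar z^*\ge1/4$.*

**Proof:** Write the exponential costs as $c_e'=-\ln(1-c_e)$, with $c_e$ uniform. Since $c'_e\ge c_e$, the lower bound follows from Theorem 1.1.

We also have $c_e\ge c_e'/(1+c_e')$, so $c'_e\le(1+T)c_e+(c'_e-T)_+$ for every $T>0$. Taking $T=2d\ln n$ gives
$$\bar z^*\le(1+2d\ln n)\,W_4(n,d)+n^{-d}.$$
By Theorem 1.1, this tends to zero when $n$ is bounded and $d\to\infty$. When $n\to\infty$, first restrict to a three-dimensional subarray and then apply the same bound. □

The limit for normal costs needs less independence.

**Theorem 5.2** *If the costs are pairwise independent standard normal variables, then $\bar z^*\to-\infty$ as $n+d\to\infty$.*

**Proof:** Let $Y_1,Y_2$ be the costs of two solutions of a box of side two, and let $e$ belong to the first. Then
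$$E|Y_1-Y_2|\ge E[(Y_1-Y_2)\operatorname{sign}c_e]=\sqrt{2/\pi},$$
so $E\min(Y_1,Y_2)\le-1/\sqrt{2\pi}$. Partitioning into such boxes, and at most one further tuple, gives $\bar z^*\le-\lfloor n/2\rfloor/\sqrt{2\pi}$. This settles the case $n\to\infty$.

Now fix $n$ and $t>0$. The $n^{d-1}$ solutions $\{(i,i+s_2,\dots,i+s_d):i\in\mathbb Z_n\}$ share no tuples. Let $Y_s$ be the cost of the solution indexed by $s$, and $X_s$ the cost of its tuple with $i=0$. Let $N$ count the $s$ with $X_s\le-t$. Then
$$E[Nz(I)]\le\sum_sE\big[Y_s\mathbf 1[X_s\le-t]\big]\le-t\,E[N].$$
Since $\operatorname{Var}N\le E[N]$, the Cauchy–Schwarz inequality gives $\bar z^*\le-t+(E[z(I)^2]/E[N])^{1/2}$. Here $E[z(I)^2]\le n^2E[\max_ec_e^2]\le n^2(3n^d)^{1/2}$, while $E[N]=n^{d-1}P(X_s\le-t)$. Thus $\limsup_{d\to\infty}\bar z^*\le-t$ for every $t$. □

## 6 Conclusion

The zero limit of the mean optimal cost stated in [1], for uniform and exponential costs, needs exactly 4-wise independence. For fixed $n$ and uniform costs, the rate $(n!)^{-d/n}$ needs exactly $2n$-wise independence. For large $d$ and large $k\le n$, the worst $k$-wise independent instance has, on a logarithmic scale, the mean cost of an independent instance with $\sqrt{nk}$ elements per dimension.

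Two gaps remain. For fixed $d$, Theorem 1.2 gives the exact exponent of the bottleneck value, but gives that of $W_4$ only to within $(d-1)/(2d-4)$. For fixed $n$ and $4\le k<2n$, we have not determined the exponential rate of $W_k$ in $d$.
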